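# Exact Rate Exponents for the Non-Local Means Filter with a Large Search Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent of the worst-case mean squared error, averaged over the image, of the Non-Local Means Filter with a large search window and the best non-random filtering parameter. The image has Hölder regularity $0<\beta\le1$ and the noise is Gaussian. The filter has unweighted square patches of polynomial size, zero central weight and no sample splitting, and border effects are ignored. The best exponent over these patch sizes is $\beta/(2\beta+1)$, although the "Oracle" attains the minimax exponent $\beta/(\beta+1)$. The main example is an image on which the filter copies the brightness of some small spots onto a third of the pixels. We also determine the exponent of the patchwise version of the filter. For $\beta<1$ and sufficiently large patches it is the minimax one.

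## 1 Introduction

Consider the model
$$Y(x)=f(x)+\varepsilon(x),\tag{1}$$
where $x$ runs over a regular grid with $n$ pixels in the unit square, $f$ is the unknown image, and the $\varepsilon(x)$ are independent $\mathcal N(0,\sigma^2)$ variables.

The Non-Local Means Filter of Buades, Coll and Morel (2005 [4]) estimates $f(x)$ by a weighted mean of the observations in a search window of half-width $h$. The weights are obtained by comparing patches of half-width $\eta$. In the *patchwise* version [4, 5], the same weights restore the whole patch, and overlapping estimates are averaged; see also Salmon and Strozecki (2012 [17]).

Jin, Grama and Liu (2012 [9]) studied $\beta$-Hölder images with $h\asymp n^{-1/(2\beta+2)}$ and $\eta\asymp n^{-\alpha}$, where $\frac{1-\beta}{2\beta+2}<\alpha<\frac12$. They bounded the error of the estimated similarities by $O(n^{\alpha-1/2}\sqrt{\ln n})$. They also obtained the minimax rate $n^{-\beta/(\beta+1)}$ for an "Oracle" and for a sample-split filter. In so small a window, constant weights already give this rate. We ask how much of it survives in a large window, where the weights have to find the similar pixels.

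The closest result is in Jin, Grama and Liu (2011 [8], Theorem 5). For a related sample-split filter, with a large window and $\alpha=1/(2\beta+2)$, they prove the pointwise bound $O(n^{-\beta/(2\beta+2)}\ln n)$ and expect it to be sharp. For images with an edge, Maleki, Narayan and Baraniuk (2012 [12]) prove a lower bound for a semi-oracle filter with thresholded weights. Arias-Castro, Salmon and Willett (2012 [1]) give upper bounds for piecewise smooth images and argue that the search should be localized, but their lower bounds for Non-Local Means are heuristic. Salmon (2010 [16]) and Postec, Froment and Vedel (2013 [14]) observe experimentally that large windows degrade the restoration.

In this paper we give upper and lower bounds with matching exponents for the error averaged over the image, which is the error measured by the PSNR. We work without sample splitting, with unweighted patches and zero central weight, and we ignore border effects. For $0<\beta\le1$, $0<\alpha<\frac12$ and windows that are large in the sense of (2) below, the best non-random filtering parameter gives the worst-case error $n^{-p+o(1)}$, where
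$$p=\min\Big\{\frac12-\alpha,\ \frac{\beta(1+2\alpha)}{2\beta+2},\ \frac{\beta(\beta+2\alpha)}{\beta^2+\beta+1}\Big\}\le\frac{\beta}{2\beta+1}.$$
For the patchwise version the exponent is $\min\{\frac12-\alpha,\frac\beta{\beta+1}\}$. Thus averaging overlapping estimates can change the rate of convergence.

Two large patches can be close although their central pixels differ. One might expect this to affect too few pixels to matter on average. We show that it can affect a fixed proportion of them. In a random texture, a flat patch is closer to every patch than these are to one another, and a small spot at its centre is then copied throughout the texture. Points near the mean are known to become such "hubs" in high-dimensional data; see Radovanović, Nanopoulos and Ivanović (2010 [15]).

To treat every value of the filtering parameter, we compare the weights with the generalized random energy model of Derrida (1985 [7]). A link between kernel smoothing and the random energy model was made, in another setting, by Zavatone-Veth and Pehlevan (2024 [19]).

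Section 2 states the upper and lower bounds, and Section 3 gives the exact exponents. Section 4 discusses the choice of the parameters, and Section 5 concludes. The proofs are in Section 6.

## 2 Main results

### 2.1 Notations

Let $n=N^2$, $\ell=\ln n$, $\mathbb L=N^{-1}\mathbb Z^2$ and $\mathbf I=\{1/N,\dots,1\}^2$. Distances in the plane are taken in the supremum norm $\|\cdot\|$. To remove border effects, we suppose that (1) is observed on $\mathbb L\cap[-3,4]^2$.

Fix $0<\beta\le1$ and $L,\sigma>0$. Let $\mathcal H$ be the class of functions on $\mathbb L$ such that
$$|f(x)-f(y)|\le L\|x-y\|^\beta .$$
Adding a constant to $f$ changes none of the errors below, so our examples can be made nonnegative.

Let $h,\eta\in(0,1]$ be multiples of $1/N$. Put
$$W=\{t\in\mathbb L:0<\|t\|\le h\},\quad P=\{y\in\mathbb L:\|y\|\le\eta\},\quad m=\operatorname{card}P,\quad\tau=\sqrt{\ell/m}.$$
Thus $\tau$ has the order of the similarity error in [9]. The error of an estimator $\widehat f$ is
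$$\operatorname{MSE}(\widehat f)=\frac1n\sum_{x\in\mathbf I}\mathbb E\big(\widehat f(x)-f(x)\big)^2 .$$

We say that the window is *large* if
$$\eta=n^{-\alpha+o(1)},\quad h=n^{-\gamma+o(1)},\quad 0<\alpha<\tfrac12,\quad 0\le\gamma<\min\Big\{\alpha,\frac{1-2\alpha}{4\beta}\Big\}.\tag{2}$$
This means that $h/\eta$ and $h^{2\beta}/\tau$ grow polynomially. It implies $\gamma<1/(4\beta+2)$. For every $\alpha\in(0,\frac12)$ it allows $h=1$, in which case each window covers the unit square.

### 2.2 The "Oracle" with a large search window

Following [9], define the "Oracle" by
$$f^*(x)=\sum_{t\in W}w_t^*\,Y(x+t),\qquad w_t^*\propto e^{-(f(x+t)-f(x))^2/H^2},\qquad\sum_{t\in W}w^*_t=1,$$
where $H>0$ is the filtering parameter.

**Theorem 1.** *Assume that $n^{-\beta}\le H^2\le h^{2\beta}$. There is $C=C(\beta,L,\sigma)$ such that, for all $f\in\mathcal H$ and $x\in\mathbf I$,*
$$\mathbb E\big(f^*(x)-f(x)\big)^2\le C\Big(H^2\ell+\frac1{nH^{2/\beta}}\Big).$$

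The proof is given in Section 6.1.

With $H^2=n^{-\beta/(\beta+1)}$, a large window costs the "Oracle" at most a factor $\ln n$. This elementary bound is our benchmark. An analogue for triangular weights is Theorem 3 of [8].

### 2.3 The filter and its patchwise version

Define
$$D_t(x)=\frac1m\sum_{y\in P}\big(Y(x+y+t)-Y(x+y)\big)^2,\qquad w_t(x)=\frac{e^{-D_t(x)/H^2}}{\sum_{s\in W}e^{-D_s(x)/H^2}}.$$
The Non-Local Means Filter and its patchwise version are
$$\widehat f(x)=\sum_{t\in W}w_t(x)Y(x+t),\qquad\widetilde f(x)=\sum_{t\in W}\overline w_t(x)Y(x+t),$$
where $\overline w_t(x)=m^{-1}\sum_{z\in P}w_t(x-z)$.

The central pixel has weight zero, which is one of the usual conventions [16]. Some correction is needed because $D_0=0$, whereas $\mathbb ED_t\ge2\sigma^2$ for $t\neq0$.

**Theorem 2.** *Assume that $\max\{\tau,n^{-\beta}\}\le H^2\le h^{2\beta}$. There is $C=C(\beta,L,\sigma)$ such that, for all $f\in\mathcal H$ and $x\in\mathbf I$,*
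$$\mathbb E\big(\widehat f(x)-f(x)\big)^2\le C\Big(H^2\ell+(\eta^2H^2\ell)^{\frac\beta{\beta+1}}+\frac1{nH^{2/\beta}}\Big),\tag{3}$$
$$\operatorname{MSE}(\widetilde f)\le C\Big(H^2\ell+\frac1{nH^{2/\beta}}\Big).\tag{4}$$

The proof is given in Section 6.2.

The next theorem is our main result. It shows that all three terms of (3) persist after averaging over the image, and that taking $H^2$ below $\tau$ does not reduce them.

**Theorem 3.** *Assume (2). Let $H=H_n>0$ be any non-random sequence, and put $\theta=\min\{H^2\ell+\tau,\ h^{2\beta}\}$. Then*
$$\sup_{f\in\mathcal H}\operatorname{MSE}(\widehat f)\ge n^{-o(1)}\Big(\theta+(\eta^2\theta)^{\frac\beta{\beta+1}}+\min\Big\{1,\frac1{n\theta^{1/\beta}}\Big\}\Big),\tag{5}$$
$$\sup_{f\in\mathcal H}\operatorname{MSE}(\widetilde f)\ge n^{-o(1)}\,\theta.\tag{6}$$

The proof is given in Section 6.3. The images constructed there depend on $n$ and on the parameters of the filter.

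## 3 Convergence theorem for large search windows

Optimizing over $H$ gives the exact exponents.

**Theorem 4.** *Assume (2). Then*
$$\inf_{H>0}\sup_{f\in\mathcal H}\operatorname{MSE}(\widehat f)=n^{-p+o(1)},\qquad\inf_{H>0}\sup_{f\in\mathcal H}\operatorname{MSE}(\widetilde f)=n^{-\widetilde p+o(1)},$$
*where*
$$p=\min\Big\{\frac12-\alpha,\ \frac{\beta(1+2\alpha)}{2\beta+2},\ \frac{\beta(\beta+2\alpha)}{\beta^2+\beta+1}\Big\},\qquad\widetilde p=\min\Big\{\frac12-\alpha,\ \frac\beta{\beta+1}\Big\}.$$
*In particular $p\le\beta/(2\beta+1)$, with equality if and only if $\alpha=1/(4\beta+2)$.*

The proof is given in Section 6.4. Since (3) holds at every pixel, $p$ is also the exponent of the worst-case pointwise risk of $\widehat f$.

## 4 Choice of the parameters

For the filter $\widehat f$ with a large window, the best patches contain $m=n^{2\beta/(2\beta+1)+o(1)}$ pixels. For Lipschitz images the error is then $n^{-1/3+o(1)}$, against $n^{-1/2}$ with the window of [9]. So the minimax rate of [9] does not extend to any window satisfying (2), although the bound for the "Oracle" extends up to a logarithm.

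The patchwise filter has the minimax exponent exactly when $\alpha\le\frac{1-\beta}{2\beta+2}$, that is, for patches larger than all those considered in [9]. For $\beta=1$ this range is empty, but (4) with $h=\eta=1$ and $H^2=\tau$ gives $O(n^{-1/2}\ln^{3/2}n)$.

Throughout the range of $\alpha$ used in [9], the error of $\widetilde f$ with a large window is $n^{\alpha-1/2+o(1)}$. The similarity error then passes in full into the mean squared error.

## 5 Conclusion

On Hölder images, a large search window costs the Non-Local Means Filter a power of $n$ in worst-case mean squared error. This holds for all patch exponents $0<\alpha<\frac12$ and all non-random $H$. With small patches the cause is the noise in the distances. With large patches it is the use of the central pixel alone, and the patchwise version removes this second cause.

We have not determined the logarithmic factors. Our lower bounds do not cover windows outside (2), patches of $n^{o(1)}$ pixels, weighted patch distances, other central weights or a data-dependent $H$.

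## 6 Proofs of the main results

We write the proofs for $\sigma=1$; other values change only the constants. The letters $c,C$ denote positive constants that do not depend on $n$, $H$ or $f$. We use Gaussian concentration, the Gaussian Poincaré inequality and Bonami's inequality as in [3].

### 6.1 Proof of Theorem 1

**Lemma 1.** *Let $n^{-\beta}\le H^2\le h^{2\beta}$. Suppose that $0\le\Delta_t\le L^2\|t\|^{2\beta}$ and $\Delta_t/2-CH^2\le d_t\le2\Delta_t+CH^2$ for $t\in W$. Then the normalized weights $w_t\propto e^{-d_t/H^2}$ satisfy*
$$\sum_tw_t^2\le\frac{C'}{nH^{2/\beta}},\qquad\sum_tw_t\Delta_t\le C'H^2\ell .$$

*Proof.* At least $cnH^{2/\beta}$ points of $W$ have $\|t\|\le H^{1/\beta}$, and $e^{-d_t/H^2}\ge c$ at each of them. Hence
$$w_t\le\frac{C'e^{-\Delta_t/(2H^2)}}{nH^{2/\beta}},$$
which gives the first bound. Since $\operatorname{card}W\le9n$, the points with $\Delta_t>6H^2\ell$ have total weight $O(n^{-2})$. This gives the second bound. ∎

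Apply the lemma with $d_t=\Delta_t=(f(x+t)-f(x))^2$. The variance of $f^*(x)$ is $\sum_t (w_t^*)^2$, and its squared bias is at most $\sum_t w^*_t\Delta_t$. Theorem 1 follows.

### 6.2 Proof of Theorem 2

From now on $\Delta_t(x)$ is defined like $D_t(x)$, with $f$ in place of $Y$. Taking the centre of the patch as the origin, we have
$$D_t=2+\Delta_t+\Lambda_t+\frac{Q+Z_t}{\sqrt m},\tag{7}$$
where
$$\Lambda_t=\frac2m\sum_{y\in P}\big(f(y+t)-f(y)\big)\big(\varepsilon(y+t)-\varepsilon(y)\big),\qquad Q=\frac1{\sqrt m}\sum_{y\in P}\big(\varepsilon(y)^2-1\big),$$
$$Z_t=\frac1{\sqrt m}\sum_{y\in P}\big(\varepsilon(y+t)^2-1-2\varepsilon(y)\varepsilon(y+t)\big).$$

Write $Z_t=\varepsilon^\top A_t\varepsilon-\operatorname{tr}A_t$ with $A_t$ symmetric. Then $\|A_t\|_{\rm op}\le3/\sqrt m$. Put $q(t)=\operatorname{card}(P\cap(P+t))/m$. Counting the monomials common to $Z_s$ and $Z_t$ gives
$$\operatorname{Cov}(Z_s,Z_t)=2\operatorname{tr}(A_sA_t)=2q(s-t)+4\cdot\mathbf 1_{s=t}+4q(t)\mathbf 1_{s=-t}.\tag{8}$$

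**Lemma 2.** *Let $\tau\le1$ and $f\in\mathcal H$. With probability at least $1-n^{-5}$, for all $t\in W$,*
$$|\Lambda_t|\le C\tau\sqrt{\Delta_t},\qquad|Q|+|Z_t|\le C\sqrt\ell,\qquad\tfrac12\Delta_t-C\tau\le D_t-2\le2\Delta_t+C\tau.\tag{9}$$
*Moreover, $\mathbb E\max_t\big(|\Lambda_t|+|Q+Z_t|/\sqrt m\big)\le C\tau$.*

*Proof.* The variable $\Lambda_t$ is centred Gaussian with variance at most $16\Delta_t/m$, and $\Delta_t\le L^2$. For symmetric $A$ we have the standard bound
$$\mathbb P\big(|\varepsilon^\top A\varepsilon-\operatorname{tr}A|>2\|A\|_F\sqrt u+2\|A\|_{\rm op}u\big)\le2e^{-u}.\tag{10}$$
A union bound gives the first two inequalities of (9), and (7) gives the third. Integrating the tails bounds the expectation. ∎

*The noise term.* Let $\omega_t$ stand for either $w_t(x)$ or $\overline w_t(x)$, and put
$$\nu=\sum_{t\in W}\omega_t\,\varepsilon(x+t).$$
Let $\partial_y$ be the derivative with respect to $\varepsilon(y)$. Let $\Omega=\max Y-\min Y$, so that $\mathbb E\Omega^2\le C\ell$. A pixel occurs in at most two terms of $D_t$, and therefore
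$$|\partial_yD_t|\le\frac{4\Omega}m,\qquad\partial_yw_t=-\frac1{H^2}\sum_{s}w_sw_t\,\partial_y(D_t-D_s).\tag{11}$$
Thus $|\partial_y\omega_t|\le8\Omega\,\omega_t/(mH^2)$. Stein's second-order identity [18, 2] reads
$$\mathbb E\Big(\nu-\sum_t\partial_{x+t}\omega_t\Big)^2=\mathbb E\sum_t\omega_t^2+\mathbb E\sum_{s,t}\partial_{x+s}\omega_t\,\partial_{x+t}\omega_s .$$
Consequently
$$\mathbb E\nu^2\le2\,\mathbb E\sum_t\omega_t^2+\frac{C\ell}{(mH^2)^2}.$$
Since $H^2\ge\tau$, the last term is at most $C/m\le CH^2$.

On the event (9), Lemma 1 applies with $d_t=D_t-2$. The complementary event contributes $O(n^{-5})$ to the expectations of the two sums in that lemma. Using convexity in the case of $\overline w$, we obtain
$$\mathbb E\nu^2\le C\Big(H^2+\frac1{nH^{2/\beta}}\Big),\qquad\mathbb E\sum_tw_t\Delta_t\le CH^2\ell.\tag{12}$$

*The bias of $\widehat f$.* Put $g(y)=f(x+y+t)-f(x+y)$. Then $|g(y)|\ge|g(0)|/2$ whenever $\|y\|^\beta\le|g(0)|/(4L)$. Hence $\Delta_t\ge c\,g(0)^2\min\{1,|g(0)|^{2/\beta}/\eta^2\}$, which gives
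$$\big(f(x+t)-f(x)\big)^2\le C\big(\Delta_t+(\eta^2\Delta_t)^{\frac\beta{\beta+1}}\big).$$
Jensen's inequality and (12) now yield (3).

*The bias of $\widetilde f$.* By Jensen's inequality and the substitution $x'=x-z$,
$$\sum_{x\in\mathbf I}\Big(\sum_t\overline w_t(x)\big(f(x+t)-f(x)\big)\Big)^2\le\sum_{x'\in\mathbf I+P}\sum_tw_t(x')\Delta_t(x').$$
Since $\operatorname{card}(\mathbf I+P)\le9n$, (12) yields (4). ∎

### 6.3 Proof of Theorem 3

We assume (2), take $n$ large, and put
$$\Theta=H^2\ell+\tau,\qquad\kappa=H^2\ell/\Theta,\qquad a_0=2(\alpha-\gamma),\qquad\mu=1-2\alpha.$$
Fix a small $\xi>0$. It suffices to obtain each term of (5) and (6) with a factor $n^{-C\xi}$. By passing to subsequences, we may assume that $\kappa$ and the exponents introduced below converge.

We prove three lemmas and then construct three images. The first lemma shows that the noise term cannot cancel a bias, however small $H$ is. Its key step is an integration by parts familiar from spin glass theory.

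**Lemma 3.** *Let $\zeta$ be an affine function of $\varepsilon$ with $\mathbb E\zeta^2\le1$. For both filters, all $f\in\mathcal H$ and all $H>0$,*
$$\Big|\mathbb E(\nu\zeta)-\mathbb E\sum_t\omega_t\,\partial_{x+t}\zeta\Big|\le C\tau\ell^2.$$
*In particular $|\mathbb E\nu|\le C\tau\ell^2$.*

*Proof.* Put $\Gamma_{st}=\|A_s-A_t\|_F^2$. By (8),
$$\Gamma_{st}\ge4\quad(s\ne\pm t),\qquad\Gamma_{-t,t}\ge2\big(1-q(2t)\big)\ge2m^{-1/2}.\tag{13}$$

*Step 1: a cutoff.* We have $\nabla(D_s-D_t)=2m^{-1/2}(A_s-A_t)Y$. The function $\varepsilon\mapsto\|(A_s-A_t)Y\|_2$ is $6m^{-1/2}$-Lipschitz, and its second moment is at least $\Gamma_{st}$. By Gaussian concentration, for $s\neq t$ it is at least $\frac34\sqrt{\Gamma_{st}}$, except with probability $e^{-c\sqrt m}$.

Let $\mathcal G$ be the set of $\varepsilon$ for which this holds for all $s\neq t$ and all patch centres in $x+P$, and for which $\Omega+|\zeta|\le C\sqrt\ell$. Then $\mathbb P(\mathcal G^c)\le n^{-5}$. Put $\chi=(1-\operatorname{dist}(\varepsilon,\mathcal G))_+$, with the Euclidean distance. Where $\chi>0$, we have
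$$\|\nabla(D_s-D_t)\|_2^2\ge\Gamma_{st}/m,\qquad\Omega+|\zeta|\le C\sqrt\ell.\tag{14}$$

Integrate $\mathbb E(\chi\zeta\nu)$ by parts. The functions $1-\chi$ and $\|\nabla\chi\|_2$ are bounded by 1 and vanish almost everywhere on $\mathcal G$. Hence the left side of the lemma is at most
$$O(n^{-1})+C\sqrt\ell\;\mathbb E\Big(\chi\sum_t|\partial_{x+t}\omega_t|\Big).\tag{15}$$

*Step 2: a bound for pairs of weights.* For any patch centre, (7) gives
$$\varepsilon\cdot\nabla D_t-\sum_y\partial_y^2D_t=\Lambda_t+\frac{2(Q+Z_t)}{\sqrt m}.$$
Multiply by $w_t$, integrate by parts, sum over $t$ and use (11). This gives
$$\frac1{2H^2}\,\mathbb E\sum_{s,t}w_sw_t\|\nabla(D_s-D_t)\|_2^2=-\mathbb E\sum_tw_t\Big(\Lambda_t+\frac{2(Q+Z_t)}{\sqrt m}\Big).$$
By Lemma 2 and (14),
$$\mathbb E\Big(\chi\sum_{s,t}w_sw_t\Gamma_{st}\Big)\le CmH^2\tau.\tag{16}$$

*Step 3: the derivatives.* Consider the patch centred at $x-z$, where $z\in P$. Let $d(z)\in[1,\sqrt m]$ be the distance in pixels from $z$ to $\mathbb L\setminus P$.

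If $z+2t\in P$, the pixel $x+t$ enters $D_t$ and $D_{-t}$ through the same two squares, so $\partial_{x+t}(D_t-D_{-t})=0$. If $z+2t\notin P$, then $1-q(2t)\ge d(z)/\sqrt m$. With (11) and (13), it follows that for all $s,t$,
$$|\partial_{x+t}(D_t-D_s)|\le\frac{8\Omega}m\cdot\frac{\sqrt m}{d(z)}\,\Gamma_{st}.$$
By (11), (14) and (16),
$$\mathbb E\Big(\chi\sum_t|\partial_{x+t}w_t(x-z)|\Big)\le C\tau\sqrt\ell\,\frac{\sqrt m}{d(z)}.$$
The factor $\sqrt m/d(z)$ is at most 2 at $z=0$, and its mean over $P$ is at most $C\ell$. Substituting in (15) proves the lemma. ∎

Next we measure the effect of the noise on the weight of a set of shifts $B\subset W$. Put
$$\Phi(B)=\frac{H^2}\Theta\ln\sum_{t\in B}\exp\Big(-\frac{Z_t}{\sqrt m\,H^2}\Big).$$
For $a,k\ge0$, and with $\kappa$ replaced by its limit, define
$$F(a,k)=\max\Big\{\kappa\Big(a+k-\frac{u_1^2}4-\frac{u_2^2}8\Big)+(1-\kappa)(u_1+u_2)\Big\},$$
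where the maximum is over $u_1,u_2\ge0$ with $u_1^2/4\le a$ and $u_1^2/4+u_2^2/8\le a+k$.

The function $F$ is concave, being a partial maximum of a concave function over a convex set. Moreover, for $d\ge0$ and $a+k+d\le1$,
$$\min\{F(a+d,k),\,F(a,k+d)\}\ge F(a,k)+d/2.\tag{17}$$
Indeed, keeping the maximizer gains $\kappa d$, while replacing $u_2$ by $(u_2^2+8d)^{1/2}\le\sqrt8$ gains at least $(1-\kappa)d$.

**Lemma 4.** *Let $B=B_n\subset W$ be non-random, and let $a>0$.*

*(i) If $B$ is covered by at most $n^{a+o(1)}$ sets of diameter $o(\eta)$, each with at most $n^{k+o(1)}$ points, then $\Phi(B)\le F(a,k)+o_{\mathbb P}(1)$.*

*(ii) Let $k>0$. If $B$ contains $n^{a+o(1)}$ sets of $n^{k+o(1)}$ points each, at distance more than $2\eta$ from one another and from the origin, then $\Phi(B)\ge F(a,k)-o_{\mathbb P}(1)$.*

*Proof.* We may assume that the sets partition $B$. Write $\Phi(B)=\Psi(Z)$, where
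$$\Psi(z)=\frac\kappa\ell\ln\sum_{t\in B}e^{-(1-\kappa)\sqrt\ell\,z_t/\kappa}=\max_\pi\sum_{t\in B}\pi_t\Big(\frac\kappa\ell\ln\frac1{\pi_t}-\frac{1-\kappa}{\sqrt\ell}z_t\Big)$$
and $\pi$ runs over probability vectors. On the event (9), $\Psi(Z)$ is $C$-Lipschitz in $\kappa$, and so is $F$. It is therefore enough to treat a fixed $\kappa\in(0,1)$.

For $t$ in the $j$-th set put $G_t=\sqrt2\,g_j+2g'_t$, where the $g_j,g_t'$ are independent standard Gaussian variables, independent of $\varepsilon$. This is a two-level generalized random energy model. Its free energy formula (Derrida [7]; Capocaccia, Cassandro and Picco [6]) states that
$$\mathbb E\Psi(G)\to F(a,k)$$
when there are $n^a$ sets of $n^k$ points, with $a,k>0$. The quantity $\mathbb E\Psi(G)$ increases with the index set, and $F$ is continuous. Hence $\mathbb E\Psi(G)\le F(a,k)+o(1)$ in case (i), and $\mathbb E\Psi(G)\ge F(a,k)-o(1)$ in case (ii).

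We pass from $G$ to $Z$ by the interpolation method of [13, 10]. Put $T_{st}=2\varepsilon^\top A_sA_t\varepsilon$. From the identity $\mathbb E(Z_t\psi)=\mathbb E(A_t\varepsilon\cdot\nabla\psi)$ we get
$$\mathbb E\Psi(Z)-\mathbb E\Psi(G)=\frac12\int_0^1\sum_{s,t}\mathbb E\Big[\big(T_{st}-\operatorname{Cov}(G_s,G_t)\big)\Psi''_{st}\big(\sqrt u\,Z+\sqrt{1-u}\,G\big)\Big]du.$$
Here $\Psi''_{st}=\kappa^{-1}(1-\kappa)^2(\pi_t\mathbf 1_{s=t}-\pi_s\pi_t)$, with $\pi$ the maximizer. So $\sum_{s,t}|\Psi''_{st}|\le2/\kappa$, and the off-diagonal entries are nonpositive.

Since $\|A_sA_t\|_F\le C/\sqrt m$, (10) gives
$$\mathbb E\max_{s,t}|T_{st}-\operatorname{Cov}(Z_s,Z_t)|\to0.$$
Both fields have variance 6. By (8), $\operatorname{Cov}(Z_s,Z_t)\ge\operatorname{Cov}(G_s,G_t)-o(1)$ uniformly in case (i), and $\operatorname{Cov}(Z_s,Z_t)\le\operatorname{Cov}(G_s,G_t)$ in case (ii). This proves both bounds for $\mathbb E\Psi(Z)$.

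Finally, the Poincaré inequality gives $\operatorname{Var}\Psi(Z)\le2\ell^{-1}\mathbb E\max_tT_{tt}\to0$. ∎

Cover $W$ by squares of side $\eta/\ell$, and select well separated ones for part (ii). The lemma gives
$$\Phi(W)=F(a_0,\mu)+o_{\mathbb P}(1).\tag{18}$$

We shall use $\Phi$ as follows. Suppose that $\Delta_t\ge(\lambda-o(1))\Theta$ on $B$ and $\Delta_t\le(\lambda'+o(1))\Theta$ on $B'$, where $\lambda,\lambda'\ge0$ are constants. On the event (9) we have $|\Lambda_t|\le C\sqrt\tau(\Delta_t+\Theta)$. So by (7),
$$\sum_{t\in B}w_t\le\exp\Big\{\frac\Theta{H^2}\Big[\big(\Phi(B)-\lambda\big)-\big(\Phi(B')-\lambda'\big)+o(1)\Big]\Big\}.\tag{19}$$
Since $\Theta/H^2\ge\ell$, the expected weight of $B$ tends to zero if the bracket is at most $-c+o_{\mathbb P}(1)$. The law of $(Z_t)$ does not depend on the patch centre, and Lemma 4 allows any sequence of sets. The conclusions drawn from (19) are therefore uniform in the pixel.

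**Textures.** Let $b$ be the least multiple of $1/N$ such that $b\ge\ell/N$ and $b^{2\beta}\ge\Theta\ell^2$. Divide $\mathbb L$ into tiles of $Nb\times Nb$ pixels. Let $\varphi(y)$ be proportional to the distance from $y$ to the complement of its tile, normalized so that $\varphi^2$ has mean 1 on each tile.

A *texture of energy $v$* is a function equal to $\pm\sqrt v\,\varphi$ on each of a chosen set of tiles, with one sign per tile, and to zero elsewhere. It is bounded by $C\sqrt v$ and is $C\sqrt v/b$-Lipschitz. For $v\le\Theta\ell$, its Hölder constant is thus at most $C\sqrt v/b^\beta=o(1)$.

Put
$$\mathcal E(x)=\frac1m\sum_{y\in P}f(x+y)^2,\qquad K_t(x)=\frac1m\sum_{y\in P}f(x+y)f(x+y+t),$$
so that $\Delta_t(x)=\mathcal E(x)+\mathcal E(x+t)-2K_t(x)$.

**Lemma 5.** *Let $b\le\eta$. Let $f$ be the sum of a texture of energy $v$ and a fixed function $g$ with $|g|\le\delta$, where $\delta\ge\sqrt v$. The signs can be chosen so that*
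$$|K_t(x)|\le C\ell\sqrt v\,\delta\,b/\eta$$
*for all $t\in W$ with $\|t\|\ge b$ and all $x\in\mathbf I$ such that $g=0$ on $x+P$.*

*Proof.* Choose independent symmetric signs. The pixels $x+y$ and $x+y+t$ lie in different tiles. Hence $K_t(x)$ is a multilinear polynomial of degree at most two in the signs, without constant term. It has $O(\eta^2/b^2)$ nonzero coefficients, each of size $O(\sqrt v\,\delta\,b^2/\eta^2)$. Its $L^2$ norm is therefore $O(\sqrt v\,\delta\,b/\eta)$.

By Bonami's inequality, its $L^{3\ell}$ norm is at most $3\ell$ times larger. By Markov's inequality, the stated bound fails with probability at most $n^{-3}$. There are at most $9n^2$ pairs $(x,t)$, so some choice of signs works for all of them. ∎

#### First image: isolated bumps

Let $r=n^{-\xi}h$. By (2), for small $\xi$ we have $a_0>2\xi$ and $r^{2\beta}\ge\tau$. Put
$$\delta^2=\frac{\min\{\Theta,r^{2\beta}\}}\ell,\qquad f(y)=\delta\Big(1-\frac{\operatorname{dist}\big(y,(\frac12,\frac12)+3h\mathbb Z^2\big)}r\Big)_+ .$$
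Then $f\in\mathcal H$, and $f(x)\ge\delta/2$ on a proportion at least $cn^{-2\xi}$ of $\mathbf I$. For such $x$, $f(x+t)$ vanishes unless $t$ belongs to $B=\{t\in W:\|t\|\le2r\}$.

By Lemma 4(i), (17) and (18),
$$\Phi(B)\le F(a_0-2\xi,\mu)+o_{\mathbb P}(1)\le\Phi(W)-\xi+o_{\mathbb P}(1).$$
At every patch centre, $\Delta_t\le\delta^2=o(\Theta)$. So (19), with $B'=W$, gives $\mathbb E\sum_{t\in B}\omega_t\to0$ for both filters.

Since $\delta^2\ge\tau/\ell$, Lemma 3 gives $\mathbb E\nu=o(\delta)$. Both estimates therefore have expectation $o(\delta)$ at $x$, and both errors are at least
$$cn^{-2\xi}\delta^2\ge n^{-5\xi}\theta.$$
This proves (6) and gives the first term of (5).

#### Second image: spots copied over a texture

If $\Theta>n^{-5\xi}\eta^{2\beta}$, then $(\eta^2\theta)^{\beta/(\beta+1)}\le n^{5\xi}\theta$, and the first image suffices. Assume therefore that $\Theta\le n^{-5\xi}\eta^{2\beta}$, so that $\theta=\Theta$.

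*Step 1: the scales.* Let $r_0=(\eta^2\Theta)^{1/(2\beta+2)}$, and now let $r$ be $n^\xi r_0$ rounded up to a multiple of $1/N$.

Since $\Theta^{1/(2\beta)}\le\eta$ and $\beta\le1$, we have $r_0^2\ge\eta\,\Theta^{1/(2\beta)}$. Also $r_0^2\ge\eta^2\tau\ge\eta/(3N)$, and $r_0/\eta\le n^{-5\xi/4}$. Hence
$$r^2\ge n^\xi\eta\,b,\qquad r\le2n^{-\xi/4}\eta.\tag{20}$$

Write $nb^2=n^{k_0+o(1)}$ and $nr^2=n^{k_1+o(1)}$. By (20),
$$\frac{k_0+\mu}2+\xi\le k_1<\mu.$$
Put $F_0=F(a_0,k_0)$, $F_1=F(a_0,k_1)$, $F_2=F(a_0,\mu)$ and $\lambda=(F_2-F_0)/2>0$. Concavity and (17) give $F_1\ge(F_0+F_2)/2+\xi/2$. Thus
$$F_2-2\lambda=F_0,\qquad F_1-\lambda\ge F_0+\xi/2.\tag{21}$$

Finally, set
$$v=\lambda\Theta,\qquad\delta^2=\frac{\Theta\eta^2}{\ell\,r^2}.$$
Then $\delta^2\le r^{2\beta}/\ell$, and by (20),
$$\delta^2r^2/\eta^2=o(v),\qquad v=o(\delta^2r/\eta).\tag{22}$$

*Step 2: the image.* Call the points of $10\eta\mathbb Z^2$ *centres*, and let $R(y)$ be the distance from $y$ to the nearest centre. Let $g(y)$ be the continuous function of $R(y)$ which equals

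- $\delta$ on $[0,4r]$ (the *spot*),
- $0$ on $[5r,\eta+r]$,
- $\delta$ on $[\eta+2r,\eta+3r]$ (the *frame*),
- $0$ on $[\eta+4r,\infty)$,

and is linear on the remaining intervals. Its Hölder constant is at most $\delta/r^\beta=o(1)$.

Let $f$ be the sum of $g$ and a texture of energy $v$ on the tiles contained in $\{R>\eta+4r\}$, with signs given by Lemma 5. Then $f\in\mathcal H$ and $|f|\le\delta$.

*Step 3: the patch energies.* We claim that
$$\mathcal E(y)=o(v)\ \text{ if }R(y)\le r,\qquad\mathcal E(y)\ge(1-o(1))v\ \text{ if }R(y)>4r.\tag{23}$$
In the first case, $f$ vanishes on $y+P$ except within $5r$ of the centre, and (22) applies.

In the second case, all but $O(mr/\eta)$ pixels of $y+P$ lie either in textured tiles contained in the patch, or in the square $S$ of half-width $\eta$ around the nearest centre. The mean of $f^2$ on these tiles is $v$, so it remains to compensate for the pixels in $S$.

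Suppose, without loss of generality, that $y$ lies more than $4r$ to the right of the centre. Then each row of the patch that meets $S$ also crosses the right side of the frame, where it contains at least $Nr$ pixels. By (22), $Nr\delta^2\ge\sqrt m\,v$. This compensates for the at most $\sqrt m$ pixels of the row that lie in $S$, and proves (23).

*Step 4: the weights.* Let $x\in\mathbf I$ satisfy $R(x)\ge4\eta$. The proportion of such pixels tends to $0.36$. We have $\mathcal E(x)=(1+o(1))v$. For $\|t\|\ge b$, Lemma 5 and (20) give $|K_t(x)|\le C\ell\,\Theta\,b/r=o(\Theta)$.

Consider the following subsets of $W$:
$$B_0=\{\|t\|<b\},\qquad B_1=\{R(x+t)\le r\},\qquad B_2=\{\|t\|\ge b,\ R(x+t)>4r\}.$$
The set $B_0$ has diameter $o(\eta)$ and $n^{k_0+o(1)}$ points. The set $B_1$ contains $n^{a_0+o(1)}$ squares of $n^{k_1+o(1)}$ points, separated as in Lemma 4(ii). By (23), Lemma 4 and (18), we have the following bounds, up to terms $o_{\mathbb P}(1)$.

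| Set | $\Delta_t/\Theta$ | $\Phi$ |
|---|---|---|
| $B_0$ | $\ge0$ | $\le F_0$ |
| $B_1$ | $\le\lambda$ | $\ge F_1$ |
| $B_2$ | $\ge2\lambda$ | $\le F_2$ |

By (21) and (19) with $B'=B_1$, the expected weight of $B_0\cup B_2$ tends to zero. For every other shift $t\in W$ we have $f(x+t)=\delta$.

Lemma 3 gives $\mathbb E\nu=o(\delta)$, because $\delta^2\ge\tau$. Therefore
$$\mathbb E\widehat f(x)=(1+o(1))\delta,\qquad\text{whereas}\qquad|f(x)|\le C\sqrt v=o(\delta).$$
It follows that
$$\operatorname{MSE}(\widehat f)\ge\delta^2/3\ge n^{-3\xi}(\eta^2\theta)^{\beta/(\beta+1)}.$$
This gives the second term of (5).

#### Third image: a texture without distant matches

Put $V=\min\{1,1/(n\theta^{1/\beta})\}$. If $\theta>n^{-\beta/(\beta+1)-\xi}$, then $V\le n^{\xi(\beta+1)/\beta}\theta$, and the first image suffices.

Otherwise $\theta=\Theta$ by (2), and $V\ge n^\xi\Theta$. Moreover $b\le n^{-1/(2\beta+2)+o(1)}$, while $\tau\le\Theta$ forces $\alpha\le\frac{1-\beta}{2\beta+2}$. Hence $b/\eta\le n^{-c}$.

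Let $f$ be a texture of energy $v=\Theta\ell$ on all the tiles, with signs given by Lemma 5 for $g=0$ and $\delta=\sqrt v$. At every $x\in\mathbf I$ we have $\Delta_t=(2+o(1))v$ for $\|t\|\ge b$. For a shift of one pixel, $\Delta_t\le Cv/\ell^2$.

Let $B=\{t\in W:\|t\|<b\}$. On the event (9), the weight outside $B$ is at most $9ne^{-v/(2H^2)}\le9ne^{-\ell^2/2}$. Apply Lemma 3 with
$$\zeta=(\operatorname{card}B)^{-1/2}\sum_{t\in B}\varepsilon(x+t).$$
Since $|f|\le C\sqrt v$, we obtain
$$\Big(\mathbb E\big(\widehat f(x)-f(x)\big)^2\Big)^{1/2}\ge\mathbb E(\nu\zeta)-C\sqrt v\ge\tfrac12(\operatorname{card}B)^{-1/2}-C\tau\ell^2-C\sqrt v .$$
Now $1/\operatorname{card}B\ge n^{-o(1)}V$ and $V\ge n^\xi\Theta$, so the last two terms are negligible. Thus $\operatorname{MSE}(\widehat f)\ge n^{-o(1)}V$.

Since $\xi$ is arbitrarily small, Theorem 3 follows. ∎

### 6.4 Proof of Theorem 4

*Lower bounds.* Take any sequence $H$. Along a subsequence, $\theta=n^{-u+o(1)}$ with $0\le u\le\frac12-\alpha$. By (5), the exponent of $\widehat f$ is at most
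$$\min\Big\{u,\ \frac{\beta(2\alpha+u)}{\beta+1},\ \Big(1-\frac u\beta\Big)_+\Big\}.\tag{24}$$
The first two entries are at most the first two entries of $p$. The second entry increases with $u$ and the third does not. They meet at $u=\beta(1-p_3)$, with common value
$$p_3=\frac{\beta(\beta+2\alpha)}{\beta^2+\beta+1}.$$
Hence (24) is at most $p$.

For $\widetilde f$, combine (6) with $\theta\ge\tau$ and with the classical minimax bound $\sup_{f\in\mathcal H}\operatorname{MSE}\ge cn^{-\beta/(\beta+1)}$, which holds for every estimator [11].

*Upper bounds.* For $\widehat f$ take $H^2=\max\{\tau,n^{-\beta(1-p)}\}$. Since $p\le\beta/(\beta+1)$, we have $\beta(1-p)\ge\beta/(\beta+1)\ge p$. By (2), Theorem 2 applies. It gives the exponent (24) with $u=\min\{\frac12-\alpha,\beta(1-p)\}$. Each entry is at least $p$; for the second one, use $\beta(1-p)\ge\beta(1-p_3)$.

For $\widetilde f$ take $H^2=\max\{\tau,n^{-\beta/(\beta+1)}\}$ in (4).

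*The best patch size.* The first entry of $p$ is strictly decreasing in $\alpha$, and the second is strictly increasing. They meet at $\alpha=1/(4\beta+2)$, with value $\beta/(2\beta+1)$. There the third entry equals
$$\frac\beta{2\beta+1}\cdot\frac{2\beta^2+\beta+1}{\beta^2+\beta+1},$$
which is larger. ∎

## References

1. E. Arias-Castro, J. Salmon, R. Willett. Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods. *SIAM J. Imaging Sci.* 5 (2012).
2. P. C. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49 (2021).
3. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
4. A. Buades, B. Coll, J.-M. Morel. A review of image denoising algorithms, with a new one. *Multiscale Model. Simul.* 4 (2005).
5. A. Buades, B. Coll, J.-M. Morel. Non-local means denoising. *Image Processing On Line* 1 (2011).
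6. D. Capocaccia, M. Cassandro, P. Picco. On the existence of thermodynamics for the generalized random energy model. *J. Stat. Phys.* 46 (1987).
7. B. Derrida. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46 (1985).
8. Q. Jin, I. Grama, Q. Liu. Removing Gaussian noise by optimization of weights in non-local means. arXiv:1109.5640 (2011).
9. Q. Jin, I. Grama, Q. Liu. Convergence theorems for the Non-Local Means Filter. arXiv:1211.6143 (2012).
10. Y. Koike. Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.* 47 (2019).
11. A. P. Korostelev, A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.
12. A. Maleki, M. Narayan, R. G. Baraniuk. Suboptimality of nonlocal means for images with sharp edges. *Appl. Comput. Harmon. Anal.* 33 (2012).
13. I. Nourdin, G. Peccati, F. Viens. Comparison inequalities on Wiener space. *Stochastic Process. Appl.* 124 (2014).
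14. S. Postec, J. Froment, B. Vedel. Non-Local means est un algorithme de débruitage local. arXiv:1311.3768 (2013).
15. M. Radovanović, A. Nanopoulos, M. Ivanović. Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11 (2010).
16. J. Salmon. On two parameters for denoising with non-local means. *IEEE Signal Process. Lett.* 17 (2010).
17. J. Salmon, Y. Strozecki. Patch reprojections for non-local methods. *Signal Processing* 92 (2012).
18. C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9 (1981).
19. J. A. Zavatone-Veth, C. Pehlevan. Nadaraya–Watson kernel smoothing as a random energy model. arXiv:2408.03769 (2024).
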